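# Reducing lecturer capacities by cloning in the Student-Project Allocation problem with submodular quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Cloning replaces a hospital that has $d$ posts by $d$ agents that have one post each. We ask how far a lecturer's capacity can be reduced in a similar way. We work in the extension of the Student-Project Allocation problem in which each lecturer has a strict preference list and a submodular quota function on sets of projects. A lecturer may be replaced by any finite two-sided market of substitutable, size-monotone agents. This market may depend on the lecturer's list, but not on the students' preferences.

For every $k$, we characterise the quota functions for which agents of capacity at most $k$ suffice on all lists. They are exactly those described by a bipartite matching problem between direct sums of matroids of rank at most $k$. We deduce that, for every $d\geq 3$, there is a lecturer of capacity $d$ for whom every such replacement contains an agent of capacity at least $d$. This is best possible, since capacity $d$ always suffices, and capacity $1$ suffices when $d\leq 2$.

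## 1 Introduction

### 1.1 Background and motivation

Many results on the Hospitals/Residents problem are obtained by *cloning*: each hospital is split into agents of capacity $1$, giving an instance of the Stable Marriage problem [9]. It is natural to try the same in the *Student-Project Allocation problem with lecturer preferences over Students* (SPA-S) [1], where both projects and lecturers have capacities.

Cooper and Manlove [3] examined this possibility when designing their $\frac32$-approximation algorithm for the version with ties. They enforced lecturer capacities by means of dummy residents, and showed that a stable matching of the resulting instance can be unstable in the original one. Olaosebikan and Manlove [20] showed that the construction also fails for super-stability. Neme and Oviedo [19] decomposed general path-independent agents into agents of capacity $1$, but had to change the definition of stability.

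The failure of one construction does not rule out a more elaborate one. The question is also of interest beyond SPA-S. Stable matchings exist under arbitrary matroid constraints [8], and the $\frac32$ guarantee extends to laminar constraints [23] and to all matroids [5]. If large constrained agents could be assembled from small ones, results for these models could be sought by reduction. The small agents need not have capacity $1$, and they need not choose according to a single list. We therefore ask when the capacity of a lecturer can be reduced at all.

Related questions have been studied for numerical functions. Živný, Cohen and Jeavons [24] showed that binary submodular functions do not express all submodular functions. Ostrovsky and Paes Leme [21] showed that endowed assignment valuations do not exhaust the gross substitutes valuations. Husić et al. [13] proved the same for matroid-based valuations. In those settings the components jointly optimise one objective. The agents of a matching market have separate, possibly cyclic, preferences, so those results do not apply directly.

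### 1.2 Our contribution

We consider lecturers with strict lists and submodular quota functions. A *gadget* is a two-sided market of substitutable, size-monotone agents that makes the same choice as the lecturer from every set of applications. These are the standard conditions of matching with contracts [8, 11]. There is no bound on the number of agents in a gadget, or on the number of potential partners of each. A quota function is *$k$-clonable* if every list has a gadget whose internal agents have capacity at most $k$. We prove two main results.

* **Characterisation (Theorem 9).** A quota function is $k$-clonable if and only if it has a *presentation of order $k$*. This is a description, involving no preferences, by a bipartite matching problem between direct sums of matroids of rank at most $k$. Given a presentation and a list, a gadget can be built in polynomial time.
* **Tight lower bound (Theorem 15).** For every $d\geq3$, some matroid quota function of capacity $d$ is not $(d-1)$-clonable.

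Thus, from capacity $2$ onwards, each additional place strictly enlarges the class of lecturers that can be simulated. We also show that a single quota function of capacity $3$ defeats every finite collection of substitutable, size-monotone building blocks (Corollary 16).

An ordinary SPA-S lecturer has a presentation of order $1$. In that case our construction repairs the one in [3] for strict lists, by making the dummy residents bid for their places. Our gadgets add matched dummy agents, so they do not by themselves transfer approximation guarantees.

The main difficulty is to extract a presentation from an arbitrary gadget. We show that all but a bounded number of its agents can be disregarded. On a suitable stretch of a long list, each remaining agent then behaves like a matroid, whatever its choice function.

### 1.3 Structure of this paper

Section 2 gives formal definitions. Section 3 turns a presentation into a gadget, and Section 4 proves the converse. The lower bound is established in Section 5, and Section 6 lists some open problems.

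## 2 Formal definitions

### 2.1 Lecturers

A lecturer offers a finite set $P$ of *projects* and has a *quota function* $r:2^P\to\mathbb Z_{\geq0}$. This function is monotone and submodular, with $r(\emptyset)=0$. The lecturer's *capacity* is $d=r(P)$. A *load* $y\in\mathbb Z_{\geq0}^P$ is *feasible* if $y(S)\leq r(S)$ for all $S\subseteq P$, where $y(S)=\sum_{p\in S}y_p$.

A *list* is a finite, strictly ordered set $T$ of *applications*, each naming one project. A set of applications is feasible if its load is. For $X\subseteq T$, the lecturer's choice $C(X)$ is found by scanning $X$ from best to worst, keeping each application that preserves feasibility.

An *instance* has several lecturers. Each application belongs to a student, and students rank their own applications strictly. Let $M$ contain at most one application per student. For a lecturer with list $T$, let $X_M\subseteq T$ consist of the applications that are in $M$, or whose student is unassigned, or whose student prefers them to their assignment. Then $M$ is *stable* if $M\cap T=C(X_M)$ for every lecturer.

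In SPA-S, $r(S)=\min\{d,\sum_{p\in S}c_p\}$, where $c_p$ is the capacity of $p$. Applications are ordered by the lecturer's ranking of students, and those of a single student by that student's preferences. The definition above is then the usual one [1].

### 2.2 Gadgets

A *market* is a finite bipartite multigraph whose vertices, the *agents*, are divided into *proposers* and *receivers*. For a set $M$ of edges, $M_v$ denotes those at $v$, and $E_v$ denotes all edges at $v$. Each agent has a choice function $C_v$, with $C_v(Y)\subseteq Y$ for $Y\subseteq E_v$. We always require that, for $Y\subseteq Y'$,

$$Y\setminus C_v(Y)\subseteq Y'\setminus C_v(Y')\qquad\text{and}\qquad |C_v(Y)|\leq|C_v(Y')|.$$

These conditions are *substitutability* and *size monotonicity*. The greedy choice in any ordered matroid satisfies both [8], and hence so does $C$. The *capacity* of $v$ is $|C_v(E_v)|$.

A set $M$ of edges is *stable* if $C_v(M_v)=M_v$ for all $v$, and no edge $e=uv\notin M$ has both $e\in C_u(M_u+e)$ and $e\in C_v(M_v+e)$.

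Let $\Gamma$ be a market in which each application of $T$ is a proposer, called a *port*, who chooses their best available edge under a strict order. The other agents are *internal*. For $X\subseteq T$, let $\Gamma[X]$ be obtained by deleting the ports outside $X$. We call $\Gamma$ a *gadget* for $(r,T)$ if, for every $X$, every stable set of $\Gamma[X]$ matches exactly the ports in $C(X)$.

For $k\geq1$, we call $r$ *$k$-clonable* if every list has a gadget whose internal agents have capacity at most $k$. Capacity $d$ always suffices, since the lecturer can serve as the only internal agent.

We use the fixed-point form of deferred acceptance [8, 11]. For $Y\subseteq E_v$, define

$$g_v(Y)=\begin{cases}Y\setminus C_v(Y)&\text{if $v$ is a receiver,}\\ Y\cup C_v(E_v\setminus Y)&\text{if $v$ is a proposer.}\end{cases}$$

So a receiver takes offers as input and returns rejections, while a proposer takes rejections as input and returns offers. Our two conditions on $C_v$ give the following property.

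> **(G)** Both $g_v(Y)$ and $|Y|-|g_v(Y)|$ are nondecreasing in $Y$. In particular, one extra input produces at most one extra output.

**Proposition 1.** *There are edge sets $R(X)\subseteq O(X)$ of $\Gamma[X]$, both nondecreasing in $X$, such that $R(X)_v=g_v(O(X)_v)$ for every receiver $v$, and $O(X)_u=g_u(R(X)_u)$ for every proposer $u$ of $\Gamma[X]$. The set $O(X)\setminus R(X)$ is stable in $\Gamma[X]$.*

*Proof.* Start from $O=R=\emptyset$ and apply the equations repeatedly, with absent ports making no offers. By (G), this converges to a solution that is nondecreasing in $X$.

Let $M=O\setminus R$. Then $M_v=C_v(O_v)$ for receivers, and $M_u=C_u(E_u\setminus R_u)$ for proposers. If $C_v(Y)\subseteq Y'\subseteq Y$, then substitutability gives $C_v(Y')\supseteq C_v(Y)$, and size monotonicity gives equality. Hence each agent retains their edges in $M$. For the same reason, an edge of $R$ is refused by its receiver, and an edge outside $O$ is refused by its proposer. ∎

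To *substitute* gadgets into an instance, merge the ports of each student into one agent. That agent's list is the concatenation of the ports' lists, in the student's order of preference.

**Proposition 2.** *After a gadget is substituted for each lecturer, the stable sets of the resulting market project onto exactly the stable matchings of the instance.*

*Proof.* Let $M'$ be an edge set using at most one edge per student, and let $M$ be the set of applications whose ports it matches. A student prefers an edge to their assignment in $M'$ precisely when its port lies in the relevant set $X_M$ and prefers that edge to the port's own assignment. So $M'$ is stable if and only if its restriction to each $\Gamma[X_M]$ is stable. In that case $M\cap T=C(X_M)$ for each lecturer. Conversely, if $M$ is stable, a union of stable sets of the markets $\Gamma[X_M]$ projects to $M$ and is stable. ∎

### 2.3 Presentations

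A *presentation of order $k$* consists of:

* sets $U$ and $V$ of *left slots* and *right slots*;
* matroids $N_1$ on $U$ and $N_2$ on $V$, each a direct sum of matroids of rank at most $k$;
* a bipartite graph $G$ between $P\cup U$ and $V$.

Let $\ell$ denote the rank of $N_1$. For a load $y$, form $G_y$ by replacing each project $p$ by $y_p$ copies. Each copy is regarded as a further summand of rank $1$ on the left. A matching of $G_y$ is *independent* if its ends are independent on both sides. The load $y$ is *routable* if $G_y$ has an independent matching of size $\ell+y(P)$, that is, one covering all the copies and a base of $N_1$. We have a presentation *of $r$* if the routable loads are exactly the feasible ones.

The matroids with presentations of order $1$ are the contractions of transversal matroids, that is, the gammoids [14].

The *rank* of a vertex set of $G_y$ is the sum of the ranks of its parts in the summands. We use the following form of the matroid intersection theorem [6].

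> **(MI)** The maximum size of an independent matching equals the minimum rank of a vertex cover.

## 3 Cloning from a presentation

In this section we encode an ascending auction in the agents' preferences. The device comes from the salary adjustment process of Crawford and Knoer [4]; see also Kavitha [15].

**Lemma 3.** *Given a presentation of $r$ of order $k$ and a list $T$, a gadget whose internal agents have capacity at most $k$ can be constructed in polynomial time. Moreover, if $X\subseteq T$ has load $y$, then a maximum independent matching of $G_y$ has size $\ell+|C(X)|$.*

*Proof.* Write $T=\{t_1,\dots,t_m\}$ from worst to best, and let $q=|V|+1$. Give $t_i$ the *budget* $iq$, and give each left slot the budget $(m+1)q$. Each application inherits the neighbours of its project in $G$. Replace each edge by parallel copies, one for each *bid* from $1$ up to the budget of its left end.

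The ports and the summands of $N_1$ are the proposers, and the summands of $N_2$ are the receivers. Proposers scan edges by increasing bid and receivers by decreasing bid, with equal bids in a fixed order. A port keeps the first available edge. An internal agent keeps an edge if the slots it uses remain distinct and independent. These are greedy choices in matroids of rank at most $k$.

Let $M$ be stable in $\Gamma[X]$, and let $Y$ be its set of matched ports. Then $M$ is an independent matching. For $1\leq i\leq m+1$, let $X^i=\{t_j\in X:j\geq i\}$. Let $M^i$ consist of the edges of $M$ with left end in $X^i\cup U$. We claim that $M^i$ is a maximum independent matching between $X^i\cup U$ and $V$.

As $|M|<q$, some bid $\beta$ with $(i-1)q<\beta\leq iq$ is unused by $M$. Each edge $uv$ with $u\in X^i\cup U$ has a copy with bid $\beta$, and one of its two agents must refuse that copy. Hence one of the following holds:

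* $u$ is spanned by the left ends of the edges of $M^i$ with bid below $\beta$;
* $v$ is spanned by the right ends of the edges of $M$ with bid above $\beta$.

Every edge of $M$ with bid above $\beta$ belongs to $M^i$, because of the budgets. The two spans therefore form a vertex cover of rank $|M^i|$, and the claim follows from (MI).

The zero load is routable, so the case $i=m+1$ shows that $M$ covers a base of $N_1$. Thus $Y$ is feasible, and $Y\cap X^i$ is a largest feasible subset of $X^i$ for every $i$. Downward induction on $i$ now gives $Y=C(X)$. The final assertion is the case $i=1$, since a stable set exists by Proposition 1. ∎

**Corollary 4.** *Every SPA-S quota function, and every quota function of capacity at most $2$, is $1$-clonable.*

*Proof.* In both cases $P$ can be partitioned into groups with capacities $c_j$ such that $r(S)$ is the minimum of $d$ and the total capacity of the groups meeting $S$. For SPA-S the groups are singletons. For $d\leq2$, put two projects of quota $1$ in the same group when their joint quota is $1$, and leave the other projects as singletons. By submodularity this is a partition, and each group of the first kind has quota $1$. The capacity of a group is its quota.

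Give group $j$ a set of $c_j$ right slots, adjacent to its projects. Add $\sum_jc_j-d$ left slots adjacent to all right slots, and let both matroids be free. This is a presentation of order $1$. ∎

The left slots in this proof are the dummy residents of [3].

## 4 Obtaining a presentation from a gadget

### 4.1 Introduction and preliminary definitions

Throughout this section $r$ is $k$-clonable, $n=|P|$, and we may assume $d\geq1$. We treat the agents of a gadget as gates satisfying (G), in the spirit of the networks of Mayr and Subramanian [17] and Feder [7].

Let $L$ be a large integer, depending only on $n$, $d$ and $k$, to be fixed in Proposition 6. The list $T$ has *levels* $1,\dots,L$, each containing $d$ applications for every project. The lecturer prefers higher levels. Fix a gadget for $(r,T)$ whose internal agents have capacity at most $k$.

For an internal agent $v$, let $I_v(X)$ be its input in Proposition 1. This is $O(X)_v$ for a receiver and $R(X)_v$ for a proposer. Put

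$$\lambda_v(X)=|I_v(X)|-|g_v(I_v(X))|,\qquad \mu_v=\lambda_v(\emptyset).$$

Thus $\lambda_v(X)$ is the number of edges of $O(X)\setminus R(X)$ at $v$, with a negative sign for proposers. It is nondecreasing in $X$ by (G). Edges between internal agents cancel, so

$$\sum_v\lambda_v(X)=|C(X)|\leq d,\qquad\sum_v\mu_v=0.\tag{1}$$

Here and below, sums over $v$ range over internal agents.

For $S\subseteq P$, let $T_S$ be the set of applications for projects in $S$. Each edge $e$ has an *offer type* and a *rejection type*:

$$\omega(e)=\{S:e\in O(T_S)\},\qquad\omega'(e)=\{S:e\in R(T_S)\}\subseteq\omega(e).$$

Let $\mathcal T$ be the set of nonempty families of subsets of $P$, ordered by inclusion. An *up-set* is a subset of $\mathcal T$ that is closed upwards. The *principal* up-set generated by $\tau$ is ${\uparrow}\tau=\{\sigma\in\mathcal T:\sigma\supseteq\tau\}$.

At a receiver, the *input type* of an edge is its offer type and the *output type* is its rejection type. At a proposer these are interchanged. For $\mathcal Q\subseteq\mathcal T$, let $A_v(\mathcal Q)$ and $B_v(\mathcal Q)$ be the sets of edges at $v$ whose input type, respectively output type, is in $\mathcal Q$. For $Y\subseteq I_v(T)$, define

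$$h_v(Y,\mathcal Q)=|Y\cap A_v(\mathcal Q)|-|g_v(Y)\cap B_v(\mathcal Q)|.$$

This is additive in $\mathcal Q$. Edges between internal agents again cancel, so

$$\sum_vh_v(I_v(X),\mathcal Q)=\sum_{e\text{ at a port}}\Big([e\in O(X),\ \omega(e)\in\mathcal Q]-[e\in R(X),\ \omega'(e)\in\mathcal Q]\Big),\tag{2}$$

where square brackets denote indicators.

Finally, let $\delta_v(\mathcal Q)=|A_v(\mathcal Q)|-|B_v(\mathcal Q)|=h_v(I_v(T),\mathcal Q)$. An internal agent is *passive* if $\delta_v({\uparrow}\tau)=\mu_v$ for all $\tau\in\mathcal T$, and *active* otherwise.

### 4.2 Proofs of preliminary results

First we show that the number of active agents is bounded independently of $L$ and of the gadget.

**Proposition 5.** *At most $2d|\mathcal T|$ agents are active. If $v$ is passive, then $\lambda_v(X)=\mu_v$ and $h_v(I_v(X),\mathcal U)\leq\mu_v$ for all $X\subseteq T$ and all nonempty up-sets $\mathcal U$.*

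*Proof.* For $\tau\in\mathcal T$ we have $A_v({\uparrow}\tau)=\bigcap_{S\in\tau}I_v(T_S)$ and $B_v({\uparrow}\tau)=\bigcap_{S\in\tau}g_v(I_v(T_S))$. Hence

$$g_v(A_v({\uparrow}\tau))\subseteq B_v({\uparrow}\tau),\tag{3}$$

and (G) gives $\delta_v({\uparrow}\tau)\leq\lambda_v(T)$.

Fix $\tau$ and consider the integers $\delta_v({\uparrow}\tau)-\mu_v$. By (1), the positive ones sum to at most $d$. Their total is nonnegative, by (2) with $X=T$ and the inclusion $\omega'(e)\subseteq\omega(e)$. So at most $2d$ of them are nonzero. This proves the first assertion.

Now let $v$ be passive. Taking $\tau=\{P\}$ gives $\lambda_v(T)=\mu_v$. By (G),

$$|Y|-|g_v(Y)|=\mu_v\quad\text{whenever } I_v(\emptyset)\subseteq Y\subseteq I_v(T).\tag{4}$$

In particular $\lambda_v(X)=\mu_v$ for all $X$. Every nonempty up-set $\mathcal U$ contains the greatest type $2^P$, so (4) also applies to $Y=A_v(\mathcal U)$. Comparing sizes shows that (3) is an equality.

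A nonempty up-set $\mathcal U$ is a union of principal ones, so $g_v(A_v(\mathcal U))\supseteq B_v(\mathcal U)$. Intersections of principal up-sets are principal, so inclusion–exclusion gives $\delta_v(\mathcal U)=\mu_v$. Comparing sizes again gives $g_v(A_v(\mathcal U))=B_v(\mathcal U)$.

Finally let $Y=I_v(X)\cap A_v(\mathcal U)$. Then $g_v(Y)\subseteq g_v(I_v(X))\cap B_v(\mathcal U)$, and so $h_v(I_v(X),\mathcal U)\leq|Y|-|g_v(Y)|=\mu_v$. ∎

We turn to the active agents. At input $Y$, an edge of $v$ is *rejected* if it is in both $Y$ and $g_v(Y)$, and *held* if it is in exactly one of them. At most $k$ edges are held. An edge is *special* if its two types differ. Such an edge is held at some input $I_v(T_S)$, so $v$ has at most $k2^n$ special edges. From the definition of $h_v$,

$$\pm h_v(Y,\mathcal Q)=\big|\{e\text{ held}:\omega(e)\in\mathcal Q\}\big|+\sum_{e\text{ special, rejected}}\big([\omega(e)\in\mathcal Q]-[\omega'(e)\in\mathcal Q]\big),\tag{5}$$

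with sign $+$ for receivers and $-$ for proposers. In particular, $|h_v|\leq k+k2^n$.

Let $X_i$ be the set of applications of level at most $i$. For $0\leq i<j\leq L-1$, define

$$\mathcal Y_v^{ij}=\{Y:I_v(X_i)\subseteq Y\subseteq I_v(X_j)\},\qquad\psi_v^{ij}(\mathcal Q)=\max_{Y\in\mathcal Y_v^{ij}}h_v(Y,\mathcal Q).$$

The next proposition finds a stretch of the list on which the active agents behave uniformly.

**Proposition 6.** *If $L$ is large enough in terms of $n$, $d$ and $k$, then there are indices $0\leq a<b<c\leq L-1$ such that, for every active $v$:*

1. *$\psi_v^{ab}=\psi_v^{bc}=\psi_v^{ac}$;*
2. *the number of held edges, and the set of rejected special edges, are the same for all $Y\in\mathcal Y_v^{ac}$.*

*Proof.* Colour each pair $i<j$ by the following data for all active $v$: the function $\psi_v^{ij}$, and the two quantities in part 2 at each of the inputs $I_v(X_i)$ and $I_v(X_j)$. By Proposition 5 and the bounds above, the number of colours is bounded in terms of $n$, $d$ and $k$.

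For large $L$, Ramsey's theorem gives a monochromatic triangle $a<b<c$. Part 1 is immediate. The quantities in part 2 are monotone in $Y$ by (G), and they agree at $I_v(X_a)$ and $I_v(X_c)$. So they are constant in between. ∎

Fix these indices and write $\psi_v$ for the common function. The following lemma produces matroids from agents that need not have any matroid structure of their own.

**Lemma 7.** *For every active $v$, the function $\psi_v$ is submodular on the subsets of $\mathcal T$.*

*Proof.* We drop the subscript $v$ and write $I_i=I_v(X_i)$. By (G), adding an edge of $A(\mathcal Q)$ to $Y$ cannot decrease $h(Y,\mathcal Q)$, and adding any other edge cannot increase it. So $\psi^{ij}(\mathcal Q)$ is attained at $I_i\cup(I_j\cap A(\mathcal Q))$.

Given $\mathcal Q$ and $\mathcal Q'$, consider the input

$$Y=I_a\cup\big(I_b\cap A(\mathcal Q\cup\mathcal Q')\big)\cup\big(I_c\cap A(\mathcal Q\cap\mathcal Q')\big)\in\mathcal Y^{ac}.$$

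It arises from the maximiser for $\psi^{ab}(\mathcal Q\cup\mathcal Q')$ by adding edges of $A(\mathcal Q\cup\mathcal Q')$. It also arises from the maximiser for $\psi^{bc}(\mathcal Q\cap\mathcal Q')$ by removing edges outside $A(\mathcal Q\cap\mathcal Q')$. Therefore

$$\begin{aligned}\psi^{ab}(\mathcal Q\cup\mathcal Q')+\psi^{bc}(\mathcal Q\cap\mathcal Q')&\leq h(Y,\mathcal Q\cup\mathcal Q')+h(Y,\mathcal Q\cap\mathcal Q')\\&=h(Y,\mathcal Q)+h(Y,\mathcal Q')\\&\leq\psi^{ac}(\mathcal Q)+\psi^{ac}(\mathcal Q').\end{aligned}$$

The result follows from Proposition 6. ∎

Next we show that these functions determine the feasible loads. Give project $p$ the type $\tau_p=\{S:p\in S\}$, and write $y(\mathcal U)=\sum_{p:\,\tau_p\in\mathcal U}y_p$. For an up-set $\mathcal U$, put

$$\Phi(\mathcal U)=\sum_{v\text{ active}}\psi_v(\mathcal U)+[2^P\in\mathcal U]\sum_{v\text{ passive}}\mu_v.$$

**Lemma 8.** *A load $y$ is feasible if and only if $y(\mathcal U)\leq\Phi(\mathcal U)$ for every up-set $\mathcal U$.*

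*Proof.* We first find the types of the edges at ports of level below $L$. Let $t$ be such a port, for project $p$, and let $p\in S$. When the lecturer scans level $L$ of $T_S$, either an application for $p$ is refused or $d$ applications are accepted. In both cases $t\notin C(T_S)$, so every edge of $t$ is offered and rejected. If $p\notin S$, then $t$ is absent. Hence both types of every edge of $t$ equal $\tau_p$.

Suppose that $y$ is feasible. We may assume that $y$ is maximal and that $\mathcal U$ is nonempty. Choose a set $Z$ of applications of level $a+1$ with load $y$, and let $X=X_a\cup Z$. Then $C(X)=Z$. All ports in $X$ have level below $L$, so the right-hand side of (2) for $\mathcal U$ equals $y(\mathcal U)$.

On the left-hand side, an active agent contributes at most $\psi_v(\mathcal U)$, since $I_v(X)\in\mathcal Y_v^{ac}$. A passive agent contributes at most $\mu_v$, by Proposition 5. Thus $y(\mathcal U)\leq\Phi(\mathcal U)$.

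For the converse, fix $S\subseteq P$ and let $\mathcal U={\uparrow}\{S\}$, so that $y(\mathcal U)=y(S)$. Write $A=A_v(\mathcal U)=I_v(T_S)$, and note that $B_v(\mathcal U)=g_v(A)$. For any $Y$, property (G) gives

$$h_v(Y,\mathcal U)\leq|Y\cap A|-|g_v(Y\cap A)|\leq\lambda_v(T_S).$$

So $\psi_v(\mathcal U)\leq\lambda_v(T_S)$ for active agents, while $\mu_v=\lambda_v(T_S)$ for passive ones. By (1),

$$y(S)\leq\Phi(\mathcal U)\leq|C(T_S)|\leq r(S).\qquad∎$$

### 4.3 Proof of the characterisation

**Theorem 9.** *For every $k\geq1$, a quota function is $k$-clonable if and only if it has a presentation of order $k$.*

*Proof.* Lemma 3 gives one direction. For the other, we continue with the notation above. For active $v$, let

$$\rho_v(\mathcal Q)=\max_{Y\in\mathcal Y_v^{ac}}\big|\{e\text{ held at }Y:\omega(e)\in\mathcal Q\}\big|.$$

By Proposition 6, the sum over special edges in (5) is a fixed, integer-valued additive function $\eta_v(\mathcal Q)$. Also, the number of held edges is always $\rho_v(\mathcal T)\leq k$. Hence

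$$\psi_v(\mathcal Q)=\begin{cases}\eta_v(\mathcal Q)+\rho_v(\mathcal Q)&\text{for a receiver,}\\-\eta_v(\mathcal Q)-\rho_v(\mathcal T)+\rho_v(\mathcal T\setminus\mathcal Q)&\text{for a proposer.}\end{cases}$$

By Lemma 7, each $\rho_v$ is submodular. It is also monotone, with $\rho_v(\emptyset)=0$.

An integer-valued additive function is a sum of terms $\pm[\tau\in\mathcal Q]$. With $\rho(\mathcal Q)=[\tau\in\mathcal Q]$, such a term equals either $\rho(\mathcal Q)$ or $\rho(\mathcal T\setminus\mathcal Q)-\rho(\mathcal T)$. We may therefore write

$$\Phi(\mathcal U)=\sum_{j\in J_2}\rho_j(\mathcal U)+\sum_{j\in J_1}\rho_j(\mathcal T\setminus\mathcal U)-\ell,\qquad\ell=\sum_{j\in J_1}\rho_j(\mathcal T).$$

Here $J_1$ and $J_2$ are finite index sets. Every $\rho_j$ is monotone, submodular and integer-valued, with $\rho_j(\emptyset)=0$ and $\rho_j(\mathcal T)\leq k$.

For each such function there is a matroid on $\mathcal T\times\{1,\dots,k\}$ in which $\mathcal Q\times\{1,\dots,k\}$ has rank $\rho_j(\mathcal Q)$ for all $\mathcal Q$ [12]. Let $N_1$ and $N_2$ be the direct sums of these matroids over $J_1$ and $J_2$ respectively. The type of a slot is its first coordinate. Join a project or left slot of type $\tau$ to a right slot of type $\sigma$ whenever $\tau\subseteq\sigma$.

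Each up-set $\mathcal U$ defines a vertex cover of $G_y$: take the right vertices with type in $\mathcal U$ and the left vertices with type outside $\mathcal U$. Its rank is

$$\ell+y(P)+\Phi(\mathcal U)-y(\mathcal U).$$

Every vertex cover contains one of this form, namely the one for the up-set generated by the types of the left vertices that it omits. By (MI), $y$ is routable if and only if $y(\mathcal U)\leq\Phi(\mathcal U)$ for all $\mathcal U$. By Lemma 8, we have a presentation of $r$. ∎

The conclusion is stronger if we bound the agents' degrees instead of their capacities.

**Corollary 10.** *Suppose that, for some $k$, every list has a gadget whose internal agents have at most $k$ edges each. Then $r$ is $1$-clonable.*

*Proof.* In Proposition 6, add the sets $I_v(X_i)$ and $I_v(X_j)$ to the colour. The number of colours is still bounded. Each $\mathcal Y_v^{ac}$ now has a single member, so $\Phi$ is additive, and the presentation above can be taken to have order $1$. ∎

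## 5 Lower bound on the capacity

### 5.1 Introduction

Fix $d\geq3$ and let $k=d-1$. We construct many matroids of rank $d$, which differ in which members of a fixed family of $d$-sets have rank at most $2$. We then show that a presentation of order $k$ would allow a constant fraction of these dependencies to be reproduced by real vectors. There are too few configurations of real vectors for this to be possible in every case.

The matroids follow the approach of Balcan and Harvey [2]. Counting zero patterns is an established way to bound the number of representable matroids; see Nelson [18].

### 5.2 A family of quota functions

**Proposition 11.** *For every $\gamma>0$ and all large $n$, there is a family $\mathcal A$ of at least $\gamma n$ subsets of an $n$-set $P$, each of size $d$, such that any $t$ members with $1\leq t\leq2d$ cover at least $(d-1)t+1$ elements.*

*Proof.* Choose each $d$-set independently with probability $2\gamma n/\binom nd=O(n^{1-d})$. For each $t\leq 2d$, there are $O(n^{(d-1)t})$ collections of $t$ sets that cover at most $(d-1)t$ elements. The expected number of these that are chosen is $O(1)$. Deleting one set from each leaves $2\gamma n-O(1)$ sets in expectation. ∎

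For $S\subseteq P$ and $\mathcal L\subseteq\mathcal A$, let $f(S,\mathcal L)=|S\cup\bigcup\mathcal L|-(d-2)|\mathcal L|$. For $\mathcal B\subseteq\mathcal A$, define

$$r_{\mathcal B}(S)=\min\Big\{d,\ \min_{\mathcal L\subseteq\mathcal B,\ |\mathcal L|\leq d}f(S,\mathcal L)\Big\}.$$

**Proposition 12.** *If $n\geq d^2$, then $r_{\mathcal B}$ is the rank function of a matroid of rank $d$. Members of $\mathcal B$ have rank at most $2$, and members of $\mathcal A\setminus\mathcal B$ are independent.*

*Proof.* By Proposition 11, $f(S,\mathcal L)\geq|\mathcal L|+1$ when $1\leq|\mathcal L|\leq2d$. So $r_{\mathcal B}$ is nonnegative, and $r_{\mathcal B}(S)\leq f(S,\mathcal L)$ for all $\mathcal L\subseteq\mathcal B$ with $|\mathcal L|\leq2d$. The function is monotone and satisfies $r_{\mathcal B}(S)\leq|S|$. Also $r_{\mathcal B}(P)=d$, since $n-d(d-2)\geq d$.

Consider two sets $S$ and $S'$. If either has value $d$, the submodular inequality follows from monotonicity. Otherwise take minimisers $\mathcal L$ and $\mathcal L'$, and use

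$$f(S,\mathcal L)+f(S',\mathcal L')\geq f(S\cup S',\mathcal L\cup\mathcal L')+f(S\cap S',\mathcal L\cap\mathcal L').$$

If $A\in\mathcal B$, then $f(A,\{A\})=2$. If $A\in\mathcal A\setminus\mathcal B$, and $\mathcal L\subseteq\mathcal B$ has $t\leq d$ members, then $f(A,\mathcal L)\geq(d-1)(t+1)+1-(d-2)t\geq d$. ∎

### 5.3 Replacing matroids by real vectors

Let $N$ be a matroid with a fixed independent set $I$. The *excess* of a set $Q$ is $\operatorname{rank}(Q)-|Q\cap I|\geq0$. We first show that small excesses can be preserved by a representable matroid that has at least as many independent sets.

**Proposition 13.** *For every $D\subseteq I$ there is a matroid $N^D$ on the same ground set, of the same rank and representable over $\mathbb R$, such that:*

1. *every independent set of $N$ is independent in $N^D$;*
2. *every set of excess $0$ in $N$ has excess $0$ in $N^D$;*
3. *every set $Q$ of excess $1$ in $N$ with $Q\cap I=D$ has excess $1$ in $N^D$.*

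*Proof.* Extend $I$ to a base $B$. For an element $e$, let $F(e)$ be the minimal subset of $B$ that spans $e$. The elements not spanned by $D$ fall into the parallel classes of the contraction $N/D$. Write $\bar e$ for the class of $e$. The set $F(e)\setminus D$ depends only on $\bar e$, and it is empty if $D$ spans $e$.

Let $\mathbf u_b$, for $b\in B$, be the unit vectors of $\mathbb R^B$. Define $N^D$ by the vectors

$$\mathbf z_e=\sum_{b\in F(e)\cap D}\xi_{e,b}\,\mathbf u_b+\sum_{b\in F(e)\setminus D}\zeta_{\bar e,b}\,\mathbf u_b,$$

where the coefficients are algebraically independent real numbers.

Let $X$ be a base of $N$. By the multiple exchange theorem [10], there is a partition $X=X_1\cup X_2$ such that $X_1\cup(B\setminus D)$ and $X_2\cup D$ are both bases. For $X'\subseteq X_1$, the independent set $X'\cup(B\setminus D)$ is spanned by $B\setminus D$ together with the sets $F(e)\cap D$ for $e\in X'$. So these sets cover at least $|X'|$ elements of $D$. By Hall's theorem, $X_1$ can be matched onto $D$, with each $e$ matched into $F(e)$. In the same way, $X_2$ can be matched onto $B\setminus D$. Moreover, the elements of $X_2$ lie in distinct classes.

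View $\det(\mathbf z_e:e\in X)$ as a polynomial in the coefficients, and set $\xi_{e,b}=0$ for $e\in X_2$. The matrix becomes block triangular, with diagonal blocks $D\times X_1$ and $(B\setminus D)\times X_2$. In each block the nonzero entries are distinct variables, and their positions contain a perfect matching. So the polynomial is nonzero. This proves part 1 and the equality of the ranks.

If $Q$ has excess $0$, then $F(e)\subseteq Q\cap I$ for all $e\in Q$. The vectors of $Q$ therefore use only $|Q\cap I|$ coordinates, which proves part 2.

In part 3, the elements of $Q$ not spanned by $D$ lie in a single class. So the vectors of $Q$ are spanned by $\{\mathbf u_b:b\in D\}$ and one further vector. The excess is thus at most $1$, and it is at least $1$ by part 1. ∎

We now apply this to every summand of a presentation, choosing $D$ at random.

**Lemma 14.** *Suppose that $r_{\mathcal B}$ has a presentation of order $k=d-1$. Then there are vectors $\mathbf w_p\in\mathbb R^d$, for $p\in P$, such that the family*

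$$\mathcal B'=\{A\in\mathcal A:\det(\mathbf w_p:p\in A)=0\}$$

*satisfies $\mathcal B'\subseteq\mathcal B$ and $|\mathcal B'|\geq4^{-k}|\mathcal B|$.*

*Proof.* We identify a subset of $P$ with its $0/1$ load. Since the zero load is routable, there is an independent matching $J$ of size $\ell$ between $U$ and $V$. Let $I$ be the set of slots that it covers. In each summand of $N_1$ and $N_2$, we measure excess relative to the part of $I$ in that summand.

Independently for each summand $N$, choose a uniformly random subset $D$ of its part of $I$, and replace $N$ by $N^D$. Call the result the *relaxed presentation*. Let $\mathcal B'$ consist of the members of $\mathcal A$ that are not routable in it. Routable loads remain routable by Proposition 13, so $\mathcal B'\subseteq\mathcal B$.

*The size of $\mathcal B'$.* Fix $A\in\mathcal B$. By Lemma 3 and (MI), in the original presentation $G_A$ has a vertex cover $Q$ of rank at most $\ell+2$. Its rank is $|Q\cap I|$ plus the sum of its excesses in the summands, where each project in $Q$ contributes excess $1$. As $Q$ covers $J$, we have $|Q\cap I|\geq\ell$. So the excesses sum to at most $2$. Those equal to $0$ are unchanged by the relaxation. We consider two cases.

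* *Some summand has excess $2$.* Then $|Q\cap I|=\ell$ and all other excesses are $0$. That summand has rank at most $k$, so the relaxed rank of $Q$ is at most $\ell+k$.
* *All excesses are at most $1$.* At most two summands have excess $1$. With probability at least $4^{-k}$, each of these that is a summand of $N_1$ or $N_2$ chooses $D$ to be its part of $Q\cap I$. The relaxed rank of $Q$ is then at most $\ell+2\leq\ell+k$.

A cover of rank at most $\ell+k<\ell+|A|$ shows that $A$ is not routable. Thus $A\in\mathcal B'$ with probability at least $4^{-k}$. Fix an outcome with $|\mathcal B'|\geq4^{-k}|\mathcal B|$.

*The vectors.* We use the standard determinant formulation of linear matroid intersection (see [16]). Represent the relaxed $N_1$ by vectors $\mathbf z_u\in\mathbb R^\ell$, and the relaxed $N_2$ by real vectors $\mathbf z_v$. Choose real numbers $\theta_e$, one for each edge of $G$, that are algebraically independent over the entries of these vectors. Put

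$$Z=\sum_{uv\in G,\ u\in U}\theta_{uv}\,\mathbf z_v\mathbf z_u^{\mathsf T},\qquad\mathbf x_p=\sum_{v:\ pv\in G}\theta_{pv}\,\mathbf z_v.$$

For $A\subseteq P$, the matrix $(Z\mid\mathbf x_p:p\in A)$ factors as $R_2\,\mathrm{diag}(\theta)\,R_1^{\mathsf T}$. Here the columns of $R_1$ and $R_2$ represent the left and right ends of the edges of $G_A$, and $R_1$ has $\ell+|A|$ rows. By the Cauchy–Binet formula, this matrix has rank $\ell+|A|$ if and only if some $\ell+|A|$ edges give independent columns in both $R_1$ and $R_2$. Such edges form an independent matching, so this holds if and only if $A$ is routable.

In particular, $Z$ has rank $\ell$. Hence $A$ is routable if and only if the vectors $\mathbf x_p$, for $p\in A$, are independent modulo the column space of $Z$. A generic linear map from this quotient space to $\mathbb R^d$ preserves both dependence and independence of all the $d$-sets. Let $\mathbf w_p$ be the image of $\mathbf x_p$. ∎

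### 5.4 Proof of the lower bound

The *zero pattern* of a sequence of polynomials at a point is the set of those that vanish there. Rónyai, Babai and Ganapathy [22] proved that $m$ polynomials of degree at most $d$ in $s$ variables have at most $\binom{dm+s}{s}$ zero patterns.

**Theorem 15.** *For every $d\geq3$ there are a matroid rank function $r$ of capacity $d$ and a list $T$ such that every gadget for $(r,T)$ has an internal agent of capacity at least $d$.*

*Proof.* Let $k=d-1$ and $\varepsilon=4^{-k}/2$. Choose $\gamma$ so that $(\mathrm e(1+x))^d\,2^{-\varepsilon x}<\frac12$ for all $x\geq\gamma$. Take $\mathcal A$ from Proposition 11, with $n\geq d^2$, and let $m=|\mathcal A|\geq\gamma n$.

The determinants in Lemma 14 are $m$ polynomials of degree $d$ in $dn$ variables. Their number of zero patterns is at most

$$\binom{dm+dn}{dn}\leq\big(\mathrm e(1+m/n)\big)^{dn}.$$

Suppose that $|\mathcal B|\geq m/2$ and that $r_{\mathcal B}$ has a presentation of order $k$. By Lemma 14, $\mathcal B$ contains a zero pattern with at least $\varepsilon m$ members. Each such pattern is contained in at most $2^{m-\varepsilon m}$ subfamilies of $\mathcal A$. The number of such $\mathcal B$ is therefore at most

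$$\big(\mathrm e(1+m/n)\big)^{dn}\,2^{m-\varepsilon m}<2^{m-n}.$$

But at least $2^{m-1}$ subfamilies have $m/2$ or more members. So some $r_{\mathcal B}$ has no presentation of order $d-1$, and by Theorem 9 it is not $(d-1)$-clonable. ∎

Corollary 4 shows that the condition $d\geq3$ is necessary. Combining the case $d=3$ with Corollary 10 gives our last result.

**Corollary 16.** *There is a quota function $r$ of capacity $3$ with the following property. For every finite collection of substitutable, size-monotone choice functions on finite sets, there is a list $T$ such that $(r,T)$ has no gadget whose internal agents are copies of members of the collection.*

## 6 Future work

We have determined when a lecturer with submodular quotas can be replaced by agents of capacity $k$, and shown that for each $d\geq3$ some lecturers of capacity $d$ admit no reduction. The examples are obtained by counting, and their lists are very long because of the use of Ramsey's theorem. It would be useful to have explicit examples for every $d$, with short lists. The complexity of finding the least order of a presentation is also left open.

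Our lower bound concerns two-sided gadgets of substitutable, size-monotone agents, built without reference to the students' preferences. It does not cover non-bipartite gadgets, or reductions that inspect the whole instance.

Finally, Theorem 9 and Lemma 3 show that general agents are no more powerful than matroid agents of the same capacity when the task is to simulate a quota function on all lists. We do not know whether every substitutable, size-monotone agent can itself be simulated by matroid agents of unrestricted capacity.
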